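# The Oracle Complexity of Ill-Conditioned Generalized Inverse Mixed Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many operator evaluations are needed to solve an ill-conditioned generalized inverse mixed variational inequality problem (GIMVIP) in $\mathbb R^d$, $d\ge3$. The two operators are Lipschitz continuous, the first is strongly monotone, and the pair is strongly coupled monotone. If the condition number $Q$ exceeds a fixed power of $d$ and the relative accuracy satisfies $\varepsilon\le1/Q$, the answer is $\Theta(d^2\log Q\,\log(1/\varepsilon))$. If instead the pair and the sum of the operators are merely monotone, a residual $\varepsilon$ below a fixed power of $1/d$ costs $\Theta(d^2\log^2(1/\varepsilon))$ evaluations. Deterministic nested cutting-plane methods attain both bounds. The lower bounds hold even for randomized algorithms that receive derivatives of all orders. More generally, for fixed $k$, $d\ge3^{k-1}$ and a corresponding range of $Q$ and $\varepsilon$, a chain of $k$ strongly coupled monotone Lipschitz operators starting from the identity has complexity $\Theta(d^k\log^{k-1}Q\,\log(1/\varepsilon))$.

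MSC Classification (2020): 47J20, 65K15, 68Q25, 90C33, 90C60.

## 1. Introduction

Let $K\subset\mathbb R^d$ be nonempty, closed and convex, and let $f:K\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For operators $T,g:\mathbb R^d\to\mathbb R^d$, the **generalized inverse mixed variational inequality problem (GIMVIP)** asks for $w^*$ such that
$$
T(w^*)\in K,\qquad \langle g(w^*),y-T(w^*)\rangle+f(y)-f(T(w^*))\ge0\quad\forall y\in K. \tag{1}
$$
The choice $T=I$ gives the **mixed variational inequality**. The choice $g=I$ gives the **inverse mixed variational inequality**, which convex conjugation turns into a mixed variational inequality. For $f=0$ one obtains the general variational inequality of Noor [13].

Recent work approaches (1) through dynamical systems. Tran [17] considers
$$
\ddot w+\kappa(t)\dot w+\rho(t)\big[T(w)-P_K^{\gamma f}(T(w)-\gamma g(w))\big]=0 \tag{2}
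$$
for Lipschitz operators with $T$ strongly monotone and $(T,g)$ strongly coupled monotone. Under an additional inequality among the constants, that paper obtains exponential convergence of (2) and linear convergence of its discretization. Third-order and predefined-time systems are treated in [18, 19], and inverse quasi-variational problems in [5]. Implicit methods for monotone pairs [6, 7, 8] avoid such an inequality, but each of their steps solves a nonlinear equation or inclusion.

The purpose of these constructions is to solve (1) faster, so it is natural to ask how fast (1) can be solved at all. For ordinary variational inequalities, cutting planes make the dependence on the condition number logarithmic [10, 12]; see [16] for a recent extension using resolvents. Problem (1) becomes an ordinary monotone problem in the variable $u=T(w)$. However, an algorithm chooses $w$ and only observes $u$. It can steer $u$ to each desired point by an inner loop, as Roth, Ullman and Wu [15] do for pricing from revealed preferences. This multiplies the costs of two loops, and one might hope that inertia, memory or derivatives would avoid the multiplication.

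We show that for ill-conditioned problems they cannot. The contributions are as follows, with $c$ denoting a sufficiently large constant.

- Under the Lipschitz and monotonicity assumptions of [17], without the additional inequality, the **oracle complexity** of (1) is $\Theta(d^2\log Q\,\log(1/\varepsilon))$ for $d\ge3$, $Q\ge(2d)^c$ and $\varepsilon\le1/Q$. For $d\ge6$ this remains true when $g$ is strongly monotone as well.
- When the pair and the sum of the Lipschitz operators are merely monotone, the complexity is $\Theta(d^2\log^2(1/\varepsilon))$ for $d\ge3$ and $\varepsilon\le(2d)^{-c}$. Hence **no algorithm has a uniform linear rate** on this class, even in $\mathbb R^3$.
- The first result is the case $k=2$ of a **hierarchy**. For fixed $k$, chains of $k$ operators cost $\Theta(d^k\log^{k-1}Q\,\log(1/\varepsilon))$ when $d\ge3^{k-1}$, $Q\ge(2d)^{c(k)}$ and $\varepsilon\le1/Q$. Ordinary variational inequalities form the level $k=1$.

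The upper bounds combine known tools, and the main work lies in the lower bounds. They cover every discretization of (2), or of any other system, that accesses the operators through values and derivatives.

The proof borrows several ingredients: bisection functions from Nemirovski and Yudin [12], their analysis by guessing bits from Braun, Guzmán and Pokutta [2], local smoothing as in [1, 4], and isolation of a maximizer by random weights as in [11]. The new difficulty is to force the inner problem to be solved afresh at each useful outer point, although it depends continuously on that point. We do this with staggered grids of the kind used in dimension theory [14].

Section 2 fixes the problem classes and the oracle. Section 3 proves existence, uniqueness and the upper bounds. Section 4 constructs a hard problem at one scale, and Section 5 derives the matching lower bounds. Section 6 concludes.

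## 2. Definitions and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed ball and $x_+=\max\{x,0\}$. Logarithms are natural. For two points $w,w'$ we abbreviate $\Delta w=w-w'$ and $\Delta T=T(w)-T(w')$.

**Definition 2.1.** A pair $(T,g)$ is *$\alpha$-strongly coupled monotone* if $\langle\Delta T,\Delta g\rangle\ge\alpha\|\Delta w\|^2$ for all $w,w'$. It is *coupled monotone* if this holds with $\alpha=0$. An operator $T$ is *(strongly) monotone* if $(I,T)$ has the corresponding property.

The generalized projection
$$P_K^{\gamma f}(x)=\operatorname*{argmin}_{y\in K}\{\gamma f(y)+\tfrac12\|x-y\|^2\}$$
is nonexpansive. The solutions of (1) are the zeros of the residual
$$A(w)=T(w)-P_K^{f}(T(w)-g(w)).$$
Replacing $(g,f)$ by $(\gamma g,\gamma f)$ with $\gamma>0$ does not change them.

**Definition 2.2.** Let $k\ge1$ and $Q\ge2$.

(i) An instance of $\mathcal S_k(d,Q)$ consists of $K$, $f$ and $1$-Lipschitz operators $T_1,\dots,T_k$ such that, with $T_0=I$, every pair $(T_{t-1},T_t)$ is $Q^{-1}$-strongly coupled monotone. The problem is (1) with $T=T_{k-1}$ and $g=T_k$, and its solution is assumed to lie in $\mathbb B(0,1)$. An *$\varepsilon$-solution* is a point $w$ with $\|w-w^*\|\le\varepsilon$.

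(ii) An instance of $\mathcal M(d)$ is a problem (1) with a solution in $\mathbb B(0,1)$, where $T,g$ are $1$-Lipschitz, $(T,g)$ is coupled monotone and $T+g$ is monotone. An *$\varepsilon$-solution* is a point $w$ with $\|A(w)\|\le\varepsilon$.

The class $\mathcal S_2$ is the setting of [17], normalized. Indeed, let $T$ be $\eta$-Lipschitz and $\lambda$-strongly monotone, let $g$ be $\beta$-Lipschitz, and let the pair have modulus $\alpha$. Passing to $(T/\eta,\ g/\beta,\ K/\eta,\ f(\eta\,\cdot)/(\eta\beta))$ gives
$$Q=\max\{2,\ \eta/\lambda,\ \eta\beta/\alpha\}.$$
If the solution is known to lie in $\mathbb B(w_0,R)$, we replace $T_t$ by $T_t(w_0+R\,\cdot)/R$ for $t\ge1$, $K$ by $K/R$ and $f$ by $f(R\,\cdot)/R^2$. For $k=1$ we also translate $K$ and $f$. This rescaling preserves $Q$, so $\varepsilon$ is a relative accuracy.

**The oracle.** An algorithm knows the class, $K$ and $f$. A *query* at $w$ returns the values at $w$ of all operators of the instance, and other computation is free. The *complexity* is the least number of queries with which some algorithm finds an $\varepsilon$-solution of every instance with probability at least $1/2$. Our algorithms are deterministic and use values only. In the lower bounds, a query also returns derivatives of all orders.

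The first lemma is a standard inequality for monotone pairs; compare [6].

**Lemma 2.3.** *If $(T,g)$ is coupled monotone and $w^*$ solves (1), then*
$$\langle A(w),(T+g)(w)-(T+g)(w^*)\rangle\ge\|A(w)\|^2 .$$

*Proof.* Extend $f$ by $+\infty$ outside $K$. Then $A(w)-g(w)\in\partial f(T(w)-A(w))$ and $-g(w^*)\in\partial f(T(w^*))$. Monotonicity of $\partial f$ gives $\langle A(w)-\Delta g,\Delta T-A(w)\rangle\ge0$, with increments taken between $w$ and $w^*$. Expand and use $\langle\Delta T,\Delta g\rangle\ge0$. ∎

The center-of-gravity method [9] starts from a ball. At each step it takes the centroid $x$ of the current set, receives a *cut* $q\ne0$, and keeps the points $y$ with $\langle q,y-x\rangle\le0$. By Grünbaum's theorem [3], each cut multiplies the volume by at most $1-1/e<e^{-1/3}$. Comparing volumes gives the next lemma.

**Lemma 2.4.** *Suppose that the initial ball has radius $R$ and contains $\mathbb B(x^*,r)$, and that every cut satisfies $\langle q,x-x^*\rangle\ge r\|q\|$. Then at most $3d\log(R/r)$ cuts occur.*

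**Lemma 2.5.** *Let $G$ be $\mu$-strongly monotone and $L$-Lipschitz, with zero $x^*\in\mathbb B(x_0,R)$, and let $0<\delta\le R$. A point of $\mathbb B(x^*,\delta)$ can be found from $O(d\log(2LR/(\mu\delta)))$ evaluations of $G$ in $\mathbb B(x_0,2R)$, each with error at most $\mu^2\delta/(8L)$.*

*Proof.* Start from $\mathbb B(x_0,2R)$, and let $q$ be the computed value at the centroid $x$. If $\|q\|\le\mu\delta/2$, stop. In that case $\|G(x)\|\le\mu\delta$, so $\|x-x^*\|\le\delta$.

Otherwise $D=\|x-x^*\|\ge\mu\delta/(4L)$, so the error is at most $\mu D/2$. Hence $\langle q,x-x^*\rangle\ge\mu D^2/2$ and $\|q\|\le2LD$. Lemma 2.4 applies with $r=\mu^2\delta/(16L^2)$. ∎

## 3. Existence of solutions and nested cutting planes

**Theorem 3.1.** *Under the operator assumptions of Definition 2.2(i), problem (1) has exactly one solution. For $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-solution of every instance of $\mathcal S_k(d,Q)$ with*
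$$O_k\big(d^k\log^{k-1}Q\,\log(Q/\varepsilon)\big)$$
*queries.*

*Proof.* The Cauchy–Schwarz inequality gives $\|\Delta T_t\|\ge\|\Delta w\|/Q$. If $T_{t-1}$ is bijective, then $T_t\circ T_{t-1}^{-1}$ is $Q$-Lipschitz and $Q^{-1}$-strongly monotone, hence bijective. Thus every $T_t$ is bijective.

Put $F=g\circ T^{-1}$ and $\gamma=Q^{-3}$. The map $I-\gamma F$ has Lipschitz constant at most $(1-Q^{-4})^{1/2}$. Therefore
$$G(u)=u-P_K^{\gamma f}(u-\gamma F(u))$$
is $2$-Lipschitz and $\frac12Q^{-4}$-strongly monotone. It has a unique zero $u^*$, and $w^*=T^{-1}(u^*)$ is the unique solution of (1).

We next show by induction on $k$ that $O_k((d\log(Q/\varepsilon))^k)$ queries suffice. Apply Lemma 2.5 to $G$ with $x_0=T(0)$, $R=1$ and $\delta=\varepsilon/(2Q)$. It requires $O(d\log(Q/\varepsilon))$ values $F(u)$ with error at most $h=\varepsilon Q^{-9}/128$. At the requested points, $\|T^{-1}(u)\|\le2Q$.

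It suffices to find $w$ within $h$ of $T^{-1}(u)$ and to query $g(w)$. For $k=1$, take $w=u$. For $k>1$, the equation $T_{k-1}(w)-u=0$ is, after rescaling, an instance of $\mathcal S_{k-1}(d,Q)$ with $K=\mathbb R^d$ and $f=0$. By induction it costs $O_k((d\log(Q/\varepsilon))^{k-1})$ queries. The point $w$ computed for the final $u$ satisfies $\|w-w^*\|\le h+Q\delta\le\varepsilon$.

In particular, $O_k((d\log Q)^k)$ queries divide the radius of a ball containing $w^*$ by $Q$. Restart this procedure $\lceil\log(1/\varepsilon)/\log Q\rceil$ times. ∎

In the monotone class the operators need not be invertible. The outer cut then has to include the error of the inner equation.

**Theorem 3.2.** *For $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-solution of every instance of $\mathcal M(d)$ with $O(d^2\log^2(1/\varepsilon))$ queries.*

*Proof.* Let $w^*\in\mathbb B(0,1)$ be a solution. Put
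$$S=T+g-T(0)-g(0),\qquad z^*=S(w^*),\qquad\mu=\varepsilon^2/80 .$$
Then $\|z^*\|\le2$. We run the center-of-gravity method on $\mathbb B(0,3)$.

At a centroid $z$, the operator $S+\mu I-z$ is $\mu$-strongly monotone and $3$-Lipschitz, and its zero has norm at most $3/\mu$. With $O(d\log(1/\varepsilon))$ queries, Lemma 2.5 yields $w$ such that
$$\|S(w)+\mu w-z\|\le\mu,\qquad\|\mu w\|\le4 .$$
If $\|A(w)\|\le\varepsilon$, we stop. Otherwise we cut with $q=A(w)+v$, where $v=z-S(w)$.

Let $D=S(w)-z^*=z-z^*-v$. We have $\|v\|\le5$, $\|D\|\le10$ and $\|v-\mu(w-w^*)\|\le2\mu$. Monotonicity of $S$ therefore gives $\langle v,D\rangle\ge-20\mu$. Lemma 2.3 gives $\langle A(w),D\rangle\ge\|A(w)\|^2$, and in particular $\|q\|\le15$. Thus
$$
\langle q,z-z^*\rangle\ge\|A(w)\|^2+\langle A(w),v\rangle+\|v\|^2-20\mu\ge\tfrac34\|A(w)\|^2-20\mu\ge\tfrac12\varepsilon^2 .
$$
By Lemma 2.4 with $r=\varepsilon^2/30$, there are $O(d\log(1/\varepsilon))$ outer cuts. ∎

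**Remark 3.3.** Centroids are expensive to compute. Vaidya's method [20] achieves the purpose of Lemma 2.4 with $O(d\log(dR/r))$ cuts and polynomially many arithmetic operations. For $Q\ge d$ in Theorem 3.1, and for $\varepsilon\le1/d$ in Theorem 3.2, it gives the same orders of queries.

## 4. A hard problem at one scale

Fix $k\ge1$, $d\ge3^{k-1}$ and a positive integer $\ell$. Put
$$n=\lfloor d/3^{k-1}\rfloor,\qquad B=9^\ell,\qquad M=B^{4k+5},\qquad\delta=\frac1{8B}.$$
We assume $B\ge\max\{d,B_0\}$, where $B_0$ is a sufficiently large constant depending only on $k$.

Given smooth functions $\psi_1,\dots,\psi_k$, a query $w$ generates the points
$$u_0=w,\qquad u_t=u_{t-1}+\nabla\psi_t(u_{t-1}). \tag{3}$$
The *full answer* to $w$ consists of the value and all derivatives of $\psi_t$ at $u_{t-1}$, for every $t$.

**Proposition 4.1.** *There are random $C^\infty$ functions $\psi_1,\dots,\psi_k$ and a random point $a$ with the following properties, where $R=M^{6k+1}$.*

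*(i) The supports of the $\psi_t$ and the ball $\mathbb B(a,1)$ lie in the interior of $\mathbb B(0,R)$, and $\frac12I\preceq I+\nabla^2\psi_t\preceq M^{6k}I$.*

*(ii) On $\mathbb B(a,1)$ one has $\nabla\psi_t=0$ for $t<k$, and $\nabla\psi_k=-a$.*

*(iii) Let an algorithm receive full answers and make at most $N_0=\lfloor(n\ell/2)^k/20\rfloor$ queries. The probability that one of its queries lies in $\mathbb B(a,1)$ is at most $1/10$.*

The proof occupies the rest of this section. Each $\psi_t$ will encode convex problems containing at least $n\ell$ hidden bits. The bits of $\psi_{t+1}$ become visible only when such a problem has been solved. Moving far enough to see further bits of $\psi_{t+1}$ replaces that problem by an independent one.

### 4.1. Construction

**Strings.** A *string* consists of signs $s_1,\dots,s_\ell$, uniform in $\{-1,1\}$, and offsets $o_1,\dots,o_\ell$, uniform in $[\delta,2\delta]$, all independent. Put $c_j=\sum_{i\le j}s_i3^{-i}$, and for $x\in\mathbb R$ define
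$$
h_j(x)=\tfrac12 9^{-j}-3^{-j}s_j(x-c_{j-1})-o_j,\qquad
V_j(x)=\tfrac12 9^{-j}+3^{-j}|x-c_{j-1}|-o_j .
$$
The function $V_j$ does not involve $s_j,\dots,s_\ell$. For each $x$, at least one value of $s_j$ gives $h_j(x)=V_j(x)$. Moreover,
$$
h_j\le V_j,\qquad V_1\ge\dots\ge V_\ell\ge2\delta,\qquad h_j(c_\ell)\le-\delta,\qquad h_j(x)\le\tfrac1{18}+\tfrac{|x|}3 . \tag{4}
$$
Indeed, $|c_j-c_{j-1}|=3^{-j}$ gives $V_j-V_{j+1}\ge9^{-j-1}-\delta\ge0$ for $j<\ell$. The third inequality follows from $s_j(c_\ell-c_{j-1})\ge3^{-j}/2$, and the last from $h_j\le V_1$. Note also that $|c_\ell|\le1/2$.

**Blocks and scales.** Split $u\in\mathbb R^d$ into blocks $u^1,\dots,u^k$ of dimensions $n_k=n$ and $n_t=2\cdot3^{k-t-1}n$ for $t<k$, adding any remaining coordinates to the first block. Then
$$n_t\ge n+\sum_{t'>t}n_{t'}. \tag{5}$$
The symbols $u^{>t}$, $u^{\le t}$ and so on denote groups of blocks. Set
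$$\sigma_t=M^{3t-2},\qquad\theta_t=M^{3t-1},\qquad r_t=M^{3t},\qquad r_0=1 .$$

**Staggered grids.** Let $t<k$ and $1\le i\le n_t$. Grid $(t,i)$ partitions the space of $u^{>t}$ into half-open cubes of side $r_t$, by cutting every coordinate at $ir_t/n_t+r_t\mathbb Z$. The *core* of a cell $\omega$ is the concentric closed cube of side $r_t-2\theta_t$. Put
$$\pi_\omega(u)=\min\{1,\ \operatorname{dist}(u^{>t},\operatorname{core}\omega)^2/\theta_t^2\}.$$
This function vanishes on the core, equals $1$ outside $\omega$, and is $2/\theta_t$-Lipschitz. For $t=k$, each grid $(k,i)$, $1\le i\le n$, has a single cell, which is its own core, and $\pi_\omega=0$.

Since $2\theta_t<r_t/n_t$, each coordinate of $u^{>t}$ is within $\theta_t$ of a cut for at most one $i$. By (5),
$$\text{for every }u\text{ and }t,\text{ at least }n\text{ of the grids }(t,i)\text{ have }u^{>t}\text{ in a core.} \tag{6}$$

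**Pieces.** Attach an independent string to every cell of every grid. For a cell $\omega$ of grid $(t,i)$ and $1\le j\le\ell$, the *piece* $e=(t,i,\omega,j)$ of *level* $t$ is
$$p_e(u)=h_j(u_i^t/\sigma_t)-\pi_\omega(u),$$
where $h_j$ comes from the string of that cell. The *wall* of level $t$ is $b_t(u)=(\|u^t\|_\infty/\sigma_t-1)_+$. Define
$$
H_t=\max\Big\{b_t,\ \sup_{e\text{ of level }t}p_e\Big\},\qquad W_t=\max_{t'\le t}b_{t'},\qquad\Lambda_t=\max\{W_t,H_t\}.
$$
We record their properties.

(a) The wall $b_t$, the pieces of level $t$ and $H_t$ depend only on $u^{\ge t}$, and they are $1/\sigma_t$-Lipschitz. The function $\Lambda_t$ is $1/M$-Lipschitz, is convex in $u^{\le t}$, and is $2/\theta_t$-Lipschitz in $u^{>t}$.

(b) The function $\Lambda_t+\|\cdot\|^2/\theta_t^2$ is convex. This holds because $\|x\|^2-\operatorname{dist}(x,C)^2$ is a supremum of affine functions for every set $C$.

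(c) By (4), $p_e(u)\le b_t(u)-\frac12$ when $u^{>t}$ is outside the cell of $e$. Also, all pieces of level $t$ are at most $W_t$ wherever $W_t\ge\frac7{12}$.

(d) Suppose that $\|u^{t'}\|_\infty\le\sigma_{t'}/2$ for $t'<t$. Suppose also that $u_i^t=\sigma_tc_\ell$ for every $i$, where $c_\ell$ comes from the cell of grid $(t,i)$ containing $u^{>t}$. Then all pieces of level $t$ are at most $-\delta$ at $u$, and so $\Lambda_t=0$ on $\mathbb B(u,2)$.

Define $a$ by the rule in (d), successively for $t=k,k-1,\dots,1$. Every $\Lambda_t$ then vanishes on $\mathbb B(a,2)$. Put
$$\Gamma_t=\theta_t^2/8,\qquad p_*(u)=\delta/2-\langle a,u\rangle/\Gamma_k .$$
Since $\|a\|\le\sqrt d\,\sigma_k$ and $\|u\|\le\sqrt d\,\sigma_k(1+W_k(u))$, we have $|p_*-\delta/2|\le\delta(1+W_k)/8$. Therefore
$$p_*>0\ \text{ on }\mathbb B(a,2),\qquad p_*<\Lambda_k\ \text{ wherever }\Lambda_k\ge\delta . \tag{7}$$

**Smoothing.** Let $\nu$ be the convolution of the uniform density on $\mathbb B(0,\frac12)$ with an even $C^\infty$ probability density supported in that ball. Put
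$$\widetilde\Lambda_t=\Lambda_t*\nu\quad(t<k),\qquad\widetilde\Lambda_k=\max\{\Lambda_k,p_*\}*\nu .$$
The functions being smoothed are $1/M$-Lipschitz, so smoothing changes their values by at most $1/M$. The divergence theorem on $\mathbb B(0,\frac12)$ gives $\|\nabla^2\widetilde\Lambda_t\|\le2d/M$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. With $R_t=4^{k-t}M^{6k}$, define
$$\psi_t(u)=\Gamma_t\,\chi(\|u\|^2/R_t^2)\,\widetilde\Lambda_t(u).$$

*Proof of Proposition 4.1(i), (ii).* By (b), $\Gamma_t\nabla^2\widetilde\Lambda_t\succeq-\frac14I$. We have $0\le\widetilde\Lambda_t(u)\le1+\|u\|$ and $\Gamma_t\le M^{6k-2}$. Hence the terms of $\nabla^2\psi_t$ containing derivatives of $\chi$ have norm $O(\Gamma_t/R_t)=O(M^{-2})$. This proves the Hessian bounds. The same estimates give
$$\|\nabla\psi_t\|=O(\Gamma_t)\le R_k . \tag{8}$$
The inclusions in (i) follow from $\|a\|+1<R_k$ and $2R_1<R$. On $\mathbb B(a,1)$, (d) and (7) give $\widetilde\Lambda_t=0$ for $t<k$ and $\widetilde\Lambda_k=p_*$, which proves (ii). ∎

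### 4.2. A simulated oracle

To prove (iii), we may fix the random choices of the algorithm. We run it against a simulator.

A *probe of level $t$* at a point $\xi$ computes $H_t(\xi)$ and the first term attaining this maximum. The wall comes first, followed by the pieces of the cells containing $\xi^{>t}$ in lexicographic order of $(i,j)$. By (c), no other piece can attain the maximum. If the first maximizer is a piece, it is permanently *marked*. The probe *succeeds* if $H_t(\xi)<2\delta$.

The simulator treats a query $w$ as follows.

1. It makes a probe of level $1$ at $w$.
2. For $t=1,\dots,k-1$, it makes a probe of level $t+1$ at $w$ if two conditions hold: a probe of level $t$ has just succeeded at $w$, and $\|w^{>t}-\xi^{>t}\|_\infty>r_t$ for every earlier probe $\xi$ of level $t+1$.
3. It returns the full answer for the functions built as in Section 4.1, but with $p_*$ and all unmarked pieces omitted.

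The run *wins* if a probe of level $k$ succeeds. It has a *near tie* if, just after some probe $\xi$ of some level $t$, an unmarked piece $e$ of that level satisfies
$$p_e(\xi)\ge H_t(\xi)-\zeta,\qquad\zeta=8B/M .$$
We show that both events are unlikely, and that the simulation is exact when neither occurs.

**Lemma 4.2.** *A simulated run with at most $N$ queries wins with probability at most $N(2/(n\ell))^k$.*

*Proof.* Fix all offsets. We implement the probes by reading the signs of each string in order, and only when they are needed.

For a probe of level $t$ at $\xi$, consider the strings of the cells containing $\xi^{>t}$. List the value of the wall and the values of those pieces whose signs have been read. For each string whose first unread sign is $s_j$, also list the *placeholder* $V_j(\xi_i^t/\sigma_t)-\pi_\omega(\xi)$, in the position of its $j$th piece. By (4), the placeholder dominates all remaining pieces of that string.

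Take the first maximal entry of the list. If it is not a placeholder, it is the required maximizer and the probe ends. Otherwise read the corresponding sign, update the list and repeat.

The run so far depends only on the offsets and on signs already read, so the new sign is conditionally uniform. With probability at least $1/2$, the new piece has the value of its placeholder and the probe ends. Thus a probe reads at most two signs in conditional expectation. If $N_t$ denotes the number of probes of level $t$, the expected number of signs read at that level is at most $2\,\mathbb EN_t$.

At the end of a successful probe, all placeholders are smaller than $2\delta$. By (4) and (6), at least $n$ of the strings involved have then been read completely. Each probe of level $t+1$ follows a successful probe of level $t$ at the same point. By rule 2, distinct probes of level $t+1$ lie in different cells of every grid $(t,i)$. Consequently
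$$n\ell\,\mathbb EN_{t+1}\le2\,\mathbb EN_t\quad(t<k),\qquad n\ell\,\mathbb P(\text{win})\le2\,\mathbb EN_k .$$
Since $N_1\le N$, the lemma follows. ∎

**Lemma 4.3.** *A simulated run with at most $N\le B^{2k}$ queries has a near tie with probability at most $64/B$.*

*Proof.* Fix a piece $e=(t,i,\omega,j)$, and consider a second simulated run in which $e$ is deleted from $H_t$. This run is independent of the offset of $e$. The two runs coincide as long as $e$ is unmarked in the original one.

Let $E_e$ be the event that the second run makes a probe of level $t$ with $\xi^{>t}\in\omega$. By (c), the runs coincide before the first such probe, so $E_e$ equals the corresponding event for the original run. The probes of one query involve the cells of at most $d\ell$ pieces. Hence $\sum_e\mathbb P(E_e)\le Nd\ell$.

A near tie involving $e$ requires $E_e$, again by (c). It also requires the offset of $e$ to lie in one of at most $N$ intervals of length $\zeta$. These intervals are determined by the signs and the second run. The probability of such a near tie is therefore at most $\mathbb P(E_e)N\zeta/\delta$. Summing over $e$ gives
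$$N^2d\ell\,\zeta/\delta\le64B^{4k+4}/M=64/B. \qquad ∎$$

For a query $w$ of the simulated run, let $u_t$ be the points (3) computed from the *true* functions. Call level $t$ *open* for $w$ if
$$W_t(u_{t-1})<1\quad\text{and}\quad\|u_{t-1}\|\le2R_t .$$

**Lemma 4.4.** *If level $t$ is open for $w$, then by the time $w$ is answered the simulator has made a probe $\xi$ of level $t$ with*
$$\|u_{t-1}^{\ge t}-\xi^{\ge t}\|_\infty\le2r_{t-1}.$$

*Proof.* For $t=1$, take $\xi=w$. Suppose the claim holds for some $t<k$, and let level $t+1$ be open. By (8), $\|u_{t-1}\|\le2R_{t+1}+R_k<R_t$, so the cutoff in $\psi_t$ equals $1$ near $u_{t-1}$.

By (a), the function
$$\varphi(x)=\tfrac12\|x\|^2+\Gamma_t\widetilde\Lambda_t(x,u_{t-1}^{>t})$$
of the first $t$ blocks is $1$-strongly convex. Its gradient at $x=u_{t-1}^{\le t}$ is $u_t^{\le t}$, which has norm at most $2\sqrt d\,\sigma_t$ because $W_{t+1}(u_t)<1$. By (d), there is $y$ with $\|y\|\le\sqrt d\,\sigma_t/2$ and $\Lambda_t(y,u_{t-1}^{>t})=0$. The inequality $\varphi(x)\le\varphi(y)+\frac12\|\nabla\varphi(x)\|^2$ now gives
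$$\Lambda_t(u_{t-1})\le\frac{3d\sigma_t^2}{\Gamma_t}+\frac2M=\frac{24d}{M^2}+\frac2M<\delta .$$

In particular, level $t$ is open. Let $\xi$ be the probe supplied by the induction hypothesis. By (a), $H_t(\xi)<\delta+2\sqrt d/M<2\delta$, so this probe succeeded. Rule 2 then provides a probe $\xi'$ of level $t+1$ with $\|\xi^{>t}-(\xi')^{>t}\|_\infty\le r_t$.

Finally, (a) gives $\|u_t^{>t}-u_{t-1}^{>t}\|\le2\Gamma_t/\theta_t\le\theta_t$. Therefore
$$\|u_t^{>t}-(\xi')^{>t}\|_\infty\le\theta_t+2r_{t-1}+r_t\le2r_t. \qquad ∎$$

*Proof of Proposition 4.1(iii).* Consider a simulated run with no win and no near tie, and let $w$ be one of its queries.

First, $\Lambda_k\ge\delta$ on $\mathbb B(u_{k-1},2)$. Otherwise $\Lambda_k(u_{k-1})<\delta+2/M$. This forces $W_k(u_{k-1})<1$ and $\|u_{k-1}\|\le2\sqrt d\,\sigma_k$, so level $k$ is open. Lemma 4.4 then gives a probe with $H_k(\xi)<\delta+(2+2\sqrt d)/M<2\delta$, which is a win.

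By (7), omitting $p_*$ thus has no effect on this ball. Moreover $w\notin\mathbb B(a,1)$, because otherwise $u_{k-1}=w$ by (ii), and $\Lambda_k(w)=0$.

Next, omitting the unmarked pieces does not change $\psi_t$ near $u_{t-1}$. There are three cases.

- If $\|u_{t-1}\|>2R_t$, the cutoff vanishes near $u_{t-1}$.
- If $W_t(u_{t-1})\ge1$, then $W_t$ dominates all pieces of level $t$ on $\mathbb B(u_{t-1},2)$, by (c).
- If level $t$ is open, take $\xi$ from Lemma 4.4. By (a), on $\mathbb B(u_{t-1},2)$ the wall and the pieces of level $t$ differ from their values at $\xi$ by at most $(2\sqrt d\,r_{t-1}+2)/\sigma_t\le\zeta/2$. There is no near tie, so the first maximizer at $\xi$ dominates every unmarked piece on this ball. That maximizer is the wall or a marked piece.

The kernel $\nu$ is supported in the unit ball. Induction on $t$ therefore shows that the simulated answer to $w$ is the true one. The true run thus coincides with the simulated run and avoids $\mathbb B(a,1)$.

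Since $N_0\le B^{2k}$, Lemmas 4.2 and 4.3 bound the probability of a win or a near tie by $1/20+64/B\le1/10$. ∎

## 5. Matching lower bounds

**Theorem 5.1.** *For every $k\ge1$ there is $c(k)$ with the following property. If $d\ge3^{k-1}$, $Q\ge(2d)^{c(k)}$ and $0<\varepsilon\le1/Q$, then the complexity of $\mathcal S_k(d,Q)$ is*
$$\Theta_k\big(d^k\log^{k-1}Q\,\log(1/\varepsilon)\big).$$
*The lower bound holds for randomized algorithms receiving derivatives of all orders. It holds already for $K=\mathbb R^d$ and $f=0$, with every $T_t\circ T_{t-1}^{-1}$ the gradient of a strongly convex $C^\infty$ function.*

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound we place independent copies of the construction of Section 4 inside one another.

*The instance.* Put $\vartheta=1/R$. Replace $\psi_t$ by $R^{-2}\psi_t(R\,\cdot)$ and $a$ by $a/R$. The two balls of Proposition 4.1 then have radii $1$ and $\vartheta$, and the Hessian bounds are unchanged.

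Take independent copies $(\psi_{1,m},\dots,\psi_{k,m},a_m)$ for $1\le m\le J$, and put
$$x_0=0,\qquad x_m=x_{m-1}+\vartheta^{m-1}a_m,\qquad\mathcal B_m=\mathbb B(x_m,\vartheta^m),$$
$$\phi_t(u)=\tfrac12\|u\|^2+\sum_{m=1}^J\vartheta^{2(m-1)}\psi_{t,m}\Big(\frac{u-x_{m-1}}{\vartheta^{m-1}}\Big).$$
The balls $\mathcal B_m$ are nested. The $m$th summand is supported in the interior of $\mathcal B_{m-1}$ and is affine on $\mathcal B_m$. At any point, therefore, at most one summand has a nonzero Hessian, and
$$\tfrac12I\preceq\nabla^2\phi_t\preceq DI,\qquad D=M^{6k}.$$

Define $T_t=D^{-t}\,\nabla\phi_t\circ\dots\circ\nabla\phi_1$. These operators are $1$-Lipschitz, and
$$\langle\Delta T_t,\Delta T_{t-1}\rangle\ge(2D)^{1-2t}\|\Delta w\|^2 .$$
On $\mathcal B_J$ we have $\nabla\phi_t(u)=u$ for $t<k$ and $\nabla\phi_k(u)=u-x_J$. With $K=\mathbb R^d$ and $f=0$, the solution is thus $w^*=x_J\in\mathbb B(0,1)$.

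Choose $p=p(k)$ so that $\max\{(2D)^{2k},R\}\le B^p$. Take the largest $\ell$ for which $B^p\le Q$, and set $J=\lfloor\log(1/\varepsilon)/\log Q\rfloor\ge1$. If $c(k)$ is large enough, then $B\ge\max\{d,B_0\}$, $N_0\ge8$ and $\ell=\Theta_k(\log Q)$. The instance belongs to $\mathcal S_k(d,Q)$. Since $\vartheta^J\ge Q^{-J}\ge\varepsilon$, every $\varepsilon$-solution lies in $\mathcal B_J$.

*What a query reveals.* We give the algorithm the value and all derivatives of each $\phi_t$ at $\nabla\phi_{t-1}\circ\dots\circ\nabla\phi_1(w)$. These determine the values and all derivatives of the $T_t$ at $w$.

Truncate the sums defining the $\phi_t$ after $m$ terms. For $t<k$, the truncated gradient is injective and is the identity on $\mathcal B_m$, so it maps the complement of $\mathcal B_m$ into itself. On that complement, truncation changes nothing. Hence the answer to a query outside $\mathcal B_m$ depends only on the first $m$ copies.

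Likewise, $I+\nabla\psi_{t,m}$ is injective and is the identity outside the unit ball, so it maps that ball into itself. The answer to a query in $\mathcal B_{m-1}\setminus\mathcal B_m$ is therefore determined by the first $m-1$ copies and one full answer from copy $m$.

*Counting.* Count the output as a final query. Let $\tau_m$ be the index of the first query in $\mathcal B_m$, or $\infty$ if there is none. Call phase $m$ *short* if $\tau_{m-1}<\infty$ and $\tau_m<\tau_{m-1}+N_0$.

Condition on the random choices of the algorithm and on the first $m-1$ copies. This determines the queries up to and including $\tau_{m-1}$. From there until $\tau_m$, the run is an algorithm querying copy $m$. By Proposition 4.1(iii), phase $m$ is short with probability at most $1/10$.

Reaching $\mathcal B_J$ within $JN_0/2$ queries requires at least $J/2$ short phases. By Markov's inequality this has probability at most $1/5$. An algorithm that succeeds with probability at least $1/2$ on every instance therefore needs more than
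$$JN_0/2-1=\Omega_k\big(d^k\log^{k-1}Q\,\log(1/\varepsilon)\big)$$
queries. ∎

For $k=2$, the hard instances amount to minimizing $\phi_2(\nabla\phi_1(w))$. This is a convex objective evaluated at the best response $\nabla\phi_1(w)=\operatorname{argmax}_u\{\langle w,u\rangle-\phi_1^*(u)\}$ to a price vector $w$. The multiplication of costs is thus unavoidable in this potential setting too, even when function values are available.

**Theorem 5.2.** *There is an absolute constant $c$ such that, for $d\ge3$ and $0<\varepsilon\le(2d)^{-c}$, the complexity of $\mathcal M(d)$ is $\Theta(d^2\log^2(1/\varepsilon))$. The lower bound holds for randomized algorithms receiving derivatives of all orders.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound, let $Q=\varepsilon^{-1/3}$, and take the hard instances $(T,g)$ of $\mathcal S_2(d,Q)$ for accuracy $1/Q$. The sum $T+g/Q$ is monotone, so $(T,g/Q)$ defines an instance of $\mathcal M(d)$. Its residual $A=g/Q$ satisfies $\|A(w)\|\ge Q^{-2}\|w-w^*\|$. Hence $\|A(w)\|\le\varepsilon$ forces $\|w-w^*\|\le1/Q$. By Theorem 5.1, this costs $\Omega(d^2\log^2Q)$ queries. ∎

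So far $g$ has not been required to be monotone. Adding this requirement does not help.

**Proposition 5.3.** *There is an absolute constant $c$ such that the following holds for $d\ge6$, $Q\ge(2d)^c$ and $0<\varepsilon\le1/Q$. The instances of $\mathcal S_2(d,Q)$ in which $g$ is also $Q^{-1}$-strongly monotone, $K$ is a subspace and $f=0$ have complexity $\Theta(d^2\log Q\,\log(1/\varepsilon))$.*

*Proof.* Only the lower bound is needed. Let $d'=\lfloor d/2\rfloor$, and let $(T,g)$ be a hard instance of $\mathcal S_2(d',q)$. For $\hat w=(v,v')\in\mathbb R^{2d'}$, write $x=v-v'$ and set
$$
\hat T(\hat w)=\big(qx,\ T(v)-qx\big),\qquad
\hat g(\hat w)=\big(g(v)+3qT(v)+3q^2x,\ g(v)-3q^2x\big).
$$
With $K=\{0\}\times\mathbb R^{d'}$ and $f=0$, problem (1) says that $x=0$ and $g(v)=0$. Its solution is $(w^*,w^*)$. Direct expansion gives
$$
\begin{aligned}
\langle\Delta\hat T,\Delta\hat w\rangle&\ge q^{-1}\|\Delta v\|^2-\|\Delta v\|\,\|\Delta x\|+q\|\Delta x\|^2,\\
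\langle\Delta\hat g,\Delta\hat w\rangle&\ge\|\Delta v\|^2-\|\Delta v\|\,\|\Delta x\|+3q^2\|\Delta x\|^2,\\
\langle\Delta\hat T,\Delta\hat g\rangle&=\langle\Delta T,\Delta g\rangle+6q^3\|\Delta x\|^2 .
\end{aligned}
$$
Each right-hand side is at least $\|\Delta\hat w\|^2/(6q)$. The Lipschitz constants of $\hat T$ and $\hat g$ are $O(q)$ and $O(q^2)$. After normalization, all three moduli are therefore at least $1/Q$ for a suitable $q=\Theta(Q^{1/4})$.

Rescale by $\sqrt2$ to bring the solution into the unit ball. If $d$ is odd, append an unconstrained coordinate on which both operators are the identity. One query to $(T,g)$ answers one query to the new instance, and an $\varepsilon$-solution of the new instance yields a $\sqrt2\,\varepsilon$-solution of the old one. Theorem 5.1 completes the proof. ∎

## 6. Conclusion

Under Lipschitz continuity, strong monotonicity of $T$ and strong coupled monotonicity, a GIMVIP in $\mathbb R^d$ can be solved with no further condition on the constants. For $d\ge3$ and $Q$ above a fixed power of $d$, the best worst-case linear rate is $1-\Theta(1/(d^2\log Q))$ per evaluation. For ordinary and inverse variational inequalities in the same range it is $1-\Theta(1/d)$. The generalized problem is therefore strictly harder, and no use of inertia, derivatives or randomization closes the gap. In the monotone class with $d\ge3$, the best worst-case residual after a large number $N$ of evaluations is $\exp(-\Theta(\sqrt N/d))$.

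We have not optimized the exponents $c(k)$, which our proof makes large. The lower bounds do not cover GIMVIPs in the plane, or condition numbers that are small relative to the dimension.
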